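# The Detection Limit of the Flip Test: Infinitely Many Regimes for a Threshold Classifier on the Cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Flip Test audits a classifier by matching two groups with an optimal transport map and collecting the individuals whose decision changes. De Lara, González-Sanz and Loubes proved that it is consistent. We determine how far this can be made quantitative in the following model: the features lie in $[0,1]^d$ with $d\ge3$, the classifier thresholds one feature at $1/2$, the default group is known to be uniform, and the other group has an $s$-Hölder density bounded away from zero, with $0<s\le1$. The smallest Flip Set that $n$ observations can detect has mass $n^{-\beta+o(1)}$, where
$$\beta=\min_{k\in\{1,2,\dots\}}\ \frac{2k(1+ks)}{2k(d+2s)-d+1}.$$
Every integer $k$ is the minimizer on some interval of values of $s$, so the exponent has infinitely many corners. The lower bound hides the flips in a resonance of $k$ waves in the Monge–Ampère equation. Estimating the mass of the Flip Set is strictly harder, with rate $n^{-(1+s)/(d+2s)+o(1)}$. Both lower bounds hold in every larger model.

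**Keywords:** Optimal Transport, Counterfactuals, Fairness, Minimax Testing.

## 1 Introduction

Optimal transport (OT) assigns to each member of a group a counterpart in another group, without a causal model. The Flip Test of Black et al. (2020) uses this matching to audit a classifier. Its main object is the *Flip Set*, formed by the individuals who are not treated like their counterparts. This set can reveal discrimination even when the two groups have the same acceptance rate.

In practice the map is learned from data. De Lara et al. (2021) extended the interpolation of Hallin et al. (2021) into a consistent estimator of general OT maps, and deduced that the estimated Flip Sets have asymptotically the correct mass. Their theorem has no rate. It therefore does not say how many observations an auditor needs to distinguish real flips from those created by sampling.

Later quantitative work concerns other objects. For $s$-Hölder densities and $d\ge3$, the map has $L^2$ estimation exponent $(1+s)/(d+2s)$ (Hütter and Rigollet, 2021; Manole et al., 2024). Closest to our analysis, Manole et al. (2023) obtained pointwise rates on the torus for $s>2$ by linearizing the Monge–Ampère equation. There are also upper bounds for couplings and non-smooth maps (Cazelles et al., 2026), and lower bounds for transport distances (Niles-Weed and Rigollet, 2022; Kato and Wang, 2026) and for counterfactually fair regression (Generali Lince et al., 2026). A lower bound for the whole map does not transfer to one functional of it. To our knowledge, no minimax rate was known for multivariate Flip Sets.

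In this paper, we find the optimal exponents for detecting a Flip Set and for estimating its mass, in the case of a threshold classifier on the cube with a known uniform default group. For the linearized problem, the classical calculation of nonparametric testing (Ingster and Suslina, 2003) suggests the detection exponent $2(1+s)/(d+1+4s)$. We prove that this is correct only above an explicit smoothness. Below it, nonlinear terms of higher and higher order take over, one after another, and the exponent tends to $1/d$ instead of $2/(d+1)$ as $s\to0$. The main construction is a density perturbation carrying $k$ signs, whose effect on the map outside its support depends only on the product of these signs.

## 2 Detecting flips from observations

Fix $d\ge3$, $s\in(0,1]$ and $M>1$, and let $Q=[0,1]^d$. The default group has the uniform law $\mu_1$ on $Q$. We observe $n$ independent draws from the law $\mu_0$ of the other group. Its density belongs to
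$$\mathcal F=\Big\{f:\ \int_Qf=1,\quad M^{-1}\le f\le M,\quad |f(x)-f(y)|\le M|x-y|^s\Big\}.$$
Both groups face the classifier $h(x)=\mathbf 1\{x_1>1/2\}$. Let $T_f$ be the OT map from $\mu_0$ to $\mu_1$ for the quadratic cost. The Flip Set and its mass are
$$F=\{x\in Q:h(x)\ne h(T_f(x))\},\qquad \theta(f)=\mu_0(F).$$

### 2.1 Background in Optimal Transport

We extend functions on $Q$ to the torus $\mathbb T=(\mathbb R/2\mathbb Z)^d$ by making them even in each coordinate. For $0<\gamma<1$, let $\mathcal U^\gamma$ be the set of positive functions in $C^\gamma(\mathbb T)$ with mean one.

We use the following consequence of Caffarelli (1992) and Cordero-Erausquin (1999); see Theorem 1 in Manole et al. (2023). For each $f\in\mathcal U^\gamma$ there is a unique $u_f\in C^{2,\gamma}(\mathbb T)$ with mean zero such that
$$I+D^2u_f>0,\qquad \det(I+D^2u_f)=f. \tag{1}$$
Moreover, $C^{-1}I\le I+D^2u_f\le CI$ uniformly over $f\in\mathcal F$.

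For $f\in\mathcal F$, uniqueness makes $u_f$ even in each coordinate. Hence $\partial_ju_f=0$ when $x_j\in\{0,1\}$. Since $x_j+\partial_ju_f$ increases with $x_j$, the map $\mathrm{id}+\nabla u_f$ sends $Q$ onto itself, and it equals $T_f$.

Let $\Sigma=Q\cap\{x_1=1/2\}$ be the decision boundary, and set $g_f=\partial_1u_f|_\Sigma$. On each line parallel to the first axis, the flipped points form an interval. The first coordinate of $T_f$ maps it onto an interval with endpoints $1/2$ and $1/2+g_f$. Therefore
$$\int_F(1+\partial_1^2u_f)\,dx=\|g_f\|_{L^1(\Sigma)},\qquad\text{and so}\qquad \theta(f)\asymp\|g_f\|_{L^1(\Sigma)}\ \text{ on }\mathcal F. \tag{2}$$

### 2.2 A higher-order test

For integers $k\ge1$, define
$$\beta_k=\frac{2k(1+ks)}{2k(d+2s)-d+1},\qquad \beta=\min_{k\ge1}\beta_k .$$
The minimum exists, and $\beta\le\beta_1\le1/2$.

We estimate $g_f$ by a Taylor expansion around a pilot estimator, keeping only some frequencies in each term. This strategy comes from the estimation of smooth functionals (Kerkyacharian and Picard, 1996; Nemirovski, 2000; Robins et al., 2008).

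Let $P_r$, for $r\in\{1,\frac12,\frac14,\dots\}$, be the usual Littlewood–Paley operators on $\mathbb T$. They are smooth radial Fourier multipliers supported at frequencies of size comparable to $1/r$, and they sum to the identity on functions with mean zero.

Split the sample into $2K+1$ groups of equal size, where $K=\lceil(d+2s)/s\rceil$, discarding any remainder. Let $\hat\nu_0,\dots,\hat\nu_{2K}$ be their empirical measures, extended to $\mathbb T$ by reflection.

Set $r_0=n^{-1/(d+2s)}$ and fix a sequence that is dense in $\mathcal F$ for the uniform norm. The pilot $\hat f$ is its first element satisfying
$$\|P_r(\hat\nu_0-\hat f)\|_\infty\le(nr^d)^{-1/2}\log n\qquad\text{for all } r\ge r_0. \tag{3}$$
If there is none, take $\hat f=1$.

For dyadic scales $\mathbf r=(r_1,\dots,r_k)$ and a nonempty $I\subset\{1,\dots,k\}$, write
$$\underline r_I=\min_{i\in I}r_i,\qquad r_I=\prod_{i\in I}r_i,\qquad V_I=\underline r_I^{(d+3)/2}\,n^{-|I|}\,r_I^{-d}.$$
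Call $\mathbf r$ *retained* if every $r_i\ge1/n$ and every $V_I\le n^{-2\beta}$.

The map $f\mapsto g_f$ is smooth (Lemma 1). Let $G_k$ be its $k$-th derivative at $\hat f$, divided by $k!$, and define
$$\hat g=g_{\hat f}+\sum_{k=1}^K\ \sum_{\mathbf r\text{ retained}}G_k\big[P_{r_1}(\hat\nu_1-\hat f),\dots,P_{r_k}(\hat\nu_k-\hat f)\big].$$
Define $\hat g'$ in the same way from $\hat\nu_{K+1},\dots,\hat\nu_{2K}$. The test statistic is $\hat D=\langle\hat g,\hat g'\rangle_{L^2(\Sigma)}$.

### 2.3 Optimality of the test

The minimax risk of detecting a Flip Set of mass $\rho$ is
$$\mathcal R_n(\rho)=\inf_\Phi\Big\{\sup_{f\in\mathcal F:\,\theta(f)=0}\mathbb E_f\Phi+\sup_{f\in\mathcal F:\,\theta(f)\ge\rho}\mathbb E_f(1-\Phi)\Big\},$$
where $\Phi$ ranges over all tests, possibly randomized.

**Theorem 1.** *In the model above, with $d\ge3$, $0<s\le1$ and $M>1$, the following hold.*

1. *If $0<b<\beta$, then $\mathcal R_n(n^{-b})\to0$. This is achieved by rejecting when $\hat D>n^{-b-\beta}$.*
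2. *If $b>\beta$, then $\mathcal R_n(n^{-b})\to1$.*

The first point rests on estimates for the derivatives of $f\mapsto g_f$ which gain a factor equal to the finest scale among their arguments.

For the second point, we place small balls in mirror pairs on the two sides of $\Sigma$. Each ball carries $k$ waves with random signs, whose frequencies sum to zero and satisfy no other independent integer relation. Only the product of the signs is felt outside the ball. If mirror balls have equal products, their effects cancel on $\Sigma$ and nobody is flipped. If the products are opposite, their effects add up. The two situations differ only in correlations of order at least $2k$. Complete proofs of all statements are in the appendix.

**Proposition 1.** *Let $d\ge3$, let $s_0=1$, and for $k\ge1$ let $s_k$ be the positive root of*
$$2k(k+1)\,s\,(d+2s)=(d-1)\big(1+(2k+1)s\big).$$
*The sequence $(s_k)$ decreases strictly to zero, and $\beta=\beta_k$ on $[s_k,s_{k-1}]$. The function $s\mapsto\beta$ has a corner at every $s_k$ with $k\ge1$, and tends to $1/d$ as $s\to0$.*

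For example, when $d=3$ we have $\beta=1/2$ for $s\ge1/4$. Then $\beta=(2+4s)/(5+4s)$ down to $s_2\approx0.072$, and so on.

**Remark 1.** We comment on the assumptions. The lower bound holds in any model containing ours. It also holds when a sample from $\mu_1$ of any size is supplied, since a randomized test can simulate that sample. The upper bound uses the knowledge of $\mu_1$, $s$ and $M$, and we do not claim that $\beta$ is attainable when $\mu_1$ is unknown. The theorem identifies the exponent and leaves factors $n^{o(1)}$ undetermined.

## 3 Applications

Split $F$ into $F^+=\{h>h\circ T_f\}$ and $F^-=\{h<h\circ T_f\}$. As in Proposition 1 of De Lara et al. (2021), the push-forward condition gives
$$\mu_0(F^+)-\mu_0(F^-)=\mu_0(h=1)-\tfrac12. \tag{4}$$
This difference is the statistical parity gap, and it can be estimated at rate $n^{-1/2}$. Each of its two terms is harder to estimate.

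### 3.1 Estimating the size of the Flip Sets

Set $\alpha=(1+s)/(d+2s)$. Since $\beta_k>(1+ks)/(d+2s)$, we have $\alpha<\beta$.

**Theorem 2.** *In the model of Section 2, with $d\ge3$, $0<s\le1$ and $M>1$, the following hold.*

1. *If $b<\alpha$, then $\sup_{f\in\mathcal F}\mathbb P_f\big(|\theta(\hat f)-\theta(f)|>n^{-b}\big)\to0$.*
2. *If $b>\alpha$, then every sequence of possibly randomized estimators satisfies*
$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal F}\mathbb P_f\big(|\hat\theta_n-\theta(f)|>n^{-b}\big)\ge\tfrac12 .$$

*The optimal exponent for estimating $\mu_0(F^+)$ or $\mu_0(F^-)$ is also $\alpha$.*

Thus this single number has the same estimation exponent as the entire map.

### 3.2 Limits of Counterfactual Explanations

The consistency theory of De Lara et al. (2021) does not fix a Hölder class. Letting $s$ tend to zero shows what can be expected at that level of generality.

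**Corollary 1.** *Let $d\ge3$, $\delta>0$ and $b>1/d$, and keep $h$ and $\mu_1$ as above. The second points of Theorems 1 and 2 hold for this $b$ when $\mathcal F$ is replaced by the class of positive $C^\infty$ densities with $\|f-1\|_\infty\le\delta$ and $\|DT_f-I\|_\infty\le\delta$.*

In particular, suppose an auditor learns a map from $n_0$ draws of $\mu_0$ and any number of draws of $\mu_1$, and then counts flips among $m$ further draws of $\mu_0$. Whatever extension of the discrete map is used, the resulting proportion cannot have a uniform error rate $(n_0+m)^{-b}$ with $b>1/d$. This holds even when the true map is arbitrarily close to the identity in $C^1$.

## 4 Conclusion

For a threshold classifier and a known uniform default group in dimension $d\ge3$, three auditing tasks have separate limits. Measuring statistical parity is possible at rate $n^{-1/2}$, detecting flips has exponent $\beta$, and measuring them has exponent $\alpha<\beta$. The detection exponent involves every order of the nonlinearity of optimal transport. Its value when both groups are unknown remains open.

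## A Proofs of Section 2

Constants $C$ may depend on any fixed parameter, but not on $n$ or $f$.

### A.1 Intermediary results

The first two lemmas serve the upper bounds. In both, $0<\gamma\le s/2$. We use the standard inequalities
$$\|P_rw\|_\infty\le Cr^s[w]_s,\qquad \|P_rw\|_{C^\gamma}+r^{-1}\|\nabla\Delta^{-1}P_rw\|_{C^\gamma}\le Cr^{-\gamma}\|P_rw\|_\infty, \tag{5}$$
where $[w]_s$ is the Hölder seminorm.

**Lemma 1.** *The map $f\mapsto u_f$ is $C^\infty$ from $\mathcal U^\gamma$ to $C^{2,\gamma}$. For $k\ge1$, $f\in\mathcal F$ and $w_1,\dots,w_k\in C^\gamma(\mathbb T)$ with mean zero, its $k$-th derivative $v$ at $f$ in the directions $w_1,\dots,w_k$ satisfies*
$$\|\nabla v\|_\infty\le C\|\nabla\Delta^{-1}w_1\|_{C^\gamma}\prod_{i\ge2}\|w_i\|_{C^\gamma}, \tag{6}$$
$$\|\partial_1v\|_{L^2(\Sigma)}^2\le C\|w_1\|_{H^{-1}}\|w_1\|_{L^2}\prod_{i\ge2}\|w_i\|^2_{C^\gamma}. \tag{7}$$

*Proof.* The cofactor matrix $A_f=\operatorname{cof}(I+D^2u_f)$ is positive definite, of class $C^\gamma$, and has divergence-free rows. The linearization of (1) is therefore
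$$\mathcal L_fv=A_f:D^2v=\operatorname{div}(A_f\nabla v).$$
This operator is an isomorphism between each of the following pairs of spaces of functions or distributions with mean zero:
$$C^{2,\gamma}\to C^\gamma,\qquad C^{1,\gamma}\to\{w:\nabla\Delta^{-1}w\in C^\gamma\},\qquad H^2\to L^2,\qquad H^1\to H^{-1}.$$
The last case is the Lax–Milgram theorem, and it gives injectivity in all four. In the first three, we use the interior estimates of Gilbarg and Trudinger (2001, Theorems 6.2, 8.32 and 9.11). Injectivity and compactness remove their lower-order terms. The method of continuity along $(1-t)I+tA_f$ then gives surjectivity.

By the first isomorphism and the inverse function theorem, $f\mapsto u_f$ is smooth with derivative $\mathcal L_f^{-1}$. Hence $f\mapsto A_f\in C^\gamma$ is smooth. It follows that $f\mapsto\mathcal L_f$ and $f\mapsto\mathcal L_f^{-1}$ are smooth in operator norm for all four pairs. Their derivatives are bounded on $\mathcal F$, which is compact in $\mathcal U^\gamma$.

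Now $v$ is obtained by differentiating $\mathcal L_f^{-1}$ in the directions $w_2,\dots,w_k$ and applying the result to $w_1$. The second pair gives (6). The last two give (7), through the trace inequality $\|V\|^2_{L^2(\Sigma)}\le C\|V\|_{L^2}\|V\|_{H^1}$ with $V=\partial_1v$. ∎

**Lemma 2.** *With probability tending to one uniformly over $f\in\mathcal F$, the error $w=f-\hat f$ satisfies*
$$\|w\|_{C^\gamma}\le Cr_0^{s-\gamma}\log n,\qquad \|\nabla\Delta^{-1}w\|_{C^\gamma}\le Cr_0^{1+s-\gamma}\log n .$$

*Proof.* The variable $P_r\hat\nu_0(x)$ is an average of independent terms whose size and variance are at most $Cr^{-d}$. For $r\ge r_0$ we have $nr^d\ge n^{2s/(d+2s)}$. By Bernstein's inequality, $|P_r(\hat\nu_0-f)(x)|$ exceeds a quarter of the bound in (3) with probability at most $2e^{-(\log n)^2/C}$.

This function of $x$ is $Cr^{-d-1}$-Lipschitz. A union bound over the scales and a grid of polynomial size shows that, with probability tending to one, $f$ satisfies (3) with half the bound. On this event the pilot satisfies (3), so $\|P_rw\|_\infty\le2(nr^d)^{-1/2}\log n$ for $r\ge r_0$. For $r<r_0$ we use $\|P_rw\|_\infty\le Cr^s$. Summing (5) over $r$ gives the result, since $(nr_0^d)^{-1/2}=r_0^s$ and $d\ge3$. ∎

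The other lemmas serve the lower bounds. They use an integer $\ell\ge2$, a number $\epsilon\in(0,1)$, and the scales
$$L=n^{\ell/(\ell(d+2s)-d+1)},\qquad \lambda=L^\epsilon,\qquad a=L^{-s}\lambda^{-2}. \tag{8}$$
The next one is a version of the moment-matching argument of Lepski et al. (1999).

**Lemma 3.** *Let $E_1,\dots,E_J\subset Q$ be disjoint sets of volume at most $CL^{-d}$, with $J\le CL^{d-1}$. For a fixed $m$, let $\psi_{j,1},\dots,\psi_{j,m}$ be supported in $E_j$ and bounded by $C$. Let $\pi_0,\pi_1$ be centered laws on $[-1,1]^m$ with the same moments of degree less than $\ell$. Suppose that the densities $f_\xi$ satisfy*
$$\Big\|f_\xi-1-a\sum_{j,i}\xi_{j,i}\psi_{j,i}\Big\|_\infty\le n^{-2}.$$
*Then the total variation distance between the two mixtures $\int f_\xi^{\otimes n}\,d\pi_\iota^{\otimes J}(\xi)$, $\iota=0,1$, tends to zero.*

*Proof.* A Poisson process of intensity $2nf_\xi$ supplies an $n$-sample with probability tending to one, so it suffices to compare mixtures of such processes. Replacing $f_\xi$ by $1+a\sum\xi_{j,i}\psi_{j,i}$ costs $O(1/n)$ in total variation. After this replacement, the restrictions to the sets $E_j$ are independent, and the rest of the process carries no information.

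Fix one set $E$, drop the index $j$, and write $\psi_\xi=a\sum_i\xi_i\psi_i$. The likelihood ratio with respect to the constant intensity $2n$ is
$$\Lambda_\xi=e^{-2n\int\psi_\xi}\prod_X(1+\psi_\xi(X)),$$
where $X$ runs over the $\mathsf N$ points in $E$. Let $\Lambda^{\iota}=\int\Lambda_\xi\,d\pi_\iota$. Since $\pi_0$ is centered, Jensen's inequality gives $\Lambda^0\ge t^{-\mathsf N}$ with $t=e^{Ca^2}$. The $\chi^2$ divergence between the two mixtures on $E$ is thus at most
$$\mathbb E\big[t^{\mathsf N}(\Lambda^1-\Lambda^0)^2\big]=\iint\exp\Big(2n\int_E\big[(t-1)(1+\psi_\xi+\psi_{\xi'})+t\psi_\xi\psi_{\xi'}\big]\Big)\,d(\pi_1-\pi_0)^{\otimes2}(\xi,\xi').$$

The exponent is affine in $\xi$ and bounded by $C\tau$, where $\tau=na^2L^{-d}\to0$. Its powers of order less than $\ell$ integrate to zero, so the divergence is at most $C\tau^\ell$. By (8), $L^{d-1}\tau^\ell=\lambda^{-4\ell}$. The total divergence is therefore at most $(1+C\tau^\ell)^J-1\to0$. ∎

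We next construct potentials with prescribed densities, up to the error allowed by Lemma 3. The method is the multiphase expansion of nonlinear geometric optics (Hunter et al., 1986). Interacting waves are also used as a source for a distant field by Kurylev et al. (2018).

Work on the dilated cube $Q_L=[0,L]^d$, with $\Sigma_L=L\Sigma$ and $\mathbb T_L=(\mathbb R/2L\mathbb Z)^d$. Take disjoint closed unit balls $B_c$ in the interior of $Q_L$, indexed by their centers. Fix a subgroup $\Gamma\subset\mathbb R^d$.

A *profile* is a finite formal sum
$$v=\sum_{\kappa\in\Gamma}v^\kappa(x)\,e^{\mathrm i\lambda\kappa\cdot x}$$
with smooth amplitudes, where $v^\kappa$ is supported in $\bigcup_cB_c$ for $\kappa\ne0$. We call $v^0$ its *zero mode*. Profiles are multiplied and differentiated by the usual rules, and these operations commute with evaluating the sum as a function.

A profile is *tame* if its frequencies lie in a fixed finite set, and each amplitude and each of its derivatives is bounded by some power of $\log L$. We write $v=\tilde O(t)$ if $v/t$ is tame. All such bounds will be uniform in the parameters $\xi$.

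Define an approximate inverse $R$ of the Laplacian, mode by mode. On the zero mode, extended by reflection, $R$ is the inverse Laplacian of $\mathbb T_L$. For $\kappa\ne0$, it acts on the amplitude as the differential operator
$$R_\kappa=-(\lambda|\kappa|)^{-2}\sum_{l=0}^{N-1}\mathcal E_\kappa^l,\qquad \mathcal E_\kappa=(\lambda|\kappa|)^{-2}(2\mathrm i\lambda\kappa\cdot\nabla+\Delta),$$
where $N$ is a large fixed integer. On this mode, $\Delta R=1-\mathcal E_\kappa^N$.

Write $\det(I+X)=1+\operatorname{tr}X+\mathcal N(X)$, and let
$$H(X)=\int_0^1\big(\operatorname{cof}(I+tX)-I\big)\,dt .$$
Then $H$ is a polynomial, $H(0)=0$, and $\mathcal N(X)=H(X):X$. Since cofactor matrices of Hessians are symmetric and divergence-free,
$$\mathcal N(D^2v)=\operatorname{div}\big(H(D^2v)\nabla v\big)=\operatorname{div}\operatorname{div}\big(vH(D^2v)\big). \tag{9}$$
These classical identities use only the Leibniz rule and the commutation of derivatives, so they hold for profiles.

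Given a profile $\phi$, define recursively
$$q_1=\phi,\qquad u_j=Rq_j,\qquad q_j=-\Big(\text{coefficient of }t^j\text{ in }\mathcal N\Big(\sum_{l<j}t^lD^2u_l\Big)\Big)\quad(j\ge2). \tag{10}$$
Finally, set $u=\sum_{j=1}^Na^ju_j$ and $f(x)=\det(I+D^2u)(Lx)$.

**Lemma 4.** *Let $\phi$ be a real tame profile whose zero mode is the divergence of a tame field supported in the balls. Then (10) is well defined, and $\nabla u_j$ and $D^2u_j$ are tame. If $N$ is large enough, then for all large $n$ the function $f$ is a smooth element of $\mathcal F$, and*
$$\|f-1-a\phi(L\,\cdot)\|_{C^1}\le n^{-2},\qquad \nabla u_f=L^{-1}(\nabla u)(L\,\cdot).$$

*Proof.* On $\mathbb T_L$, the operator $\nabla\Delta^{-1}\operatorname{div}$ commutes with derivatives and has kernel $O(|x|^{-d})$. Near the origin we move one derivative from the kernel to the field, which gives
$$\|\nabla\Delta^{-1}\operatorname{div}Y\|_\infty\le C\big(\|DY\|_\infty+\|Y\|_\infty\log L\big).$$
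So this operator preserves tameness.

Suppose that $\nabla u_l$ and $D^2u_l$ are tame for $l<j$. Then $q_j$ is tame. Its zero mode is the divergence of a tame field, by (9) or, for $j=1$, by assumption. Near $\partial Q_L$ only zero modes are present, and they come from smooth even functions. Hence this field extends smoothly to $\mathbb T_L$ by reflection. Thus $q_j^0$ has mean zero, $u_j^0$ is smooth and even, and $\nabla u_j^0$ is tame. The other amplitudes of $u_j$ are $\tilde O(\lambda^{-2})$. This completes the induction.

The function $u$ is real, because $R$ commutes with complex conjugation. By (10),
$$\Delta u=\sum_{j=1}^Na^jq_j+\tilde O(\lambda^{-N}),\qquad \mathcal N(D^2u)=-\sum_{j=2}^Na^jq_j+\tilde O(a^{N+1}).$$
Hence $\det(I+D^2u)=1+a\phi+\tilde O(\lambda^{-N})$. Since $L$ and $\lambda$ are positive powers of $n$, the $C^1$ bound follows for $N$ large.

The $s$-Hölder norm of $a\phi(L\,\cdot)$ is at most $a(\lambda L)^s\le\lambda^{-1}$ times a power of $\log L$, so it tends to zero. Also $f$ has mean one, by (9). Therefore $f\in\mathcal F$. Finally $D^2u=\tilde O(a)$, so $I+D^2u>0$, and uniqueness in (1) identifies $\nabla u_f$. ∎

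The last lemma shows that the interaction of $k$ waves does not degenerate. For $k\ge2$, take rationally independent real numbers $t_2,\dots,t_{k-1}$. With $(\mathbf e_i)$ the canonical basis, set
$$\omega_1=\mathbf e_3,\qquad \omega_i=t_i\mathbf e_2\quad(1<i<k),\qquad \omega_k=-\omega_1-\dots-\omega_{k-1}. \tag{11}$$
The only integer relations among these vectors are the multiples of $\sum_i\omega_i=0$. They lie in the plane spanned by $\mathbf e_2$ and $\mathbf e_3$, whose determinant we denote by $\wedge$.

Write $\omega_I=\sum_{i\in I}\omega_i$. For nonempty proper subsets $I$ of $\{1,\dots,k\}$, define real numbers $U_I$ by
$$U_{\{i\}}=-|\omega_i|^{-2},\qquad |\omega_I|^2U_I=\frac12\sum_{\emptyset\ne J\subsetneq I}(\omega_J\wedge\omega_{I\setminus J})^2\,U_JU_{I\setminus J}\quad(|I|\ge2). \tag{12}$$
Let $z_1,\dots,z_k$ be commuting variables with $z_i^2=0$, and put $U(y)=\sum_IU_Ie^{\mathrm i\omega_I\cdot y}\prod_{i\in I}z_i$. This depends only on $(y_2,y_3)$, so $\mathcal N(D^2U)=\partial_2^2U\,\partial_3^2U-(\partial_2\partial_3U)^2$. The recursion (12) says exactly that
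$$\Delta U+\mathcal N(D^2U)=\sum_iz_ie^{\mathrm i\omega_i\cdot y}. \tag{13}$$
Let $[\,\cdot\,]$ denote the coefficient of $z_1\cdots z_k$. It does not depend on $y$, because the frequencies sum to zero.

**Lemma 5.** *The real symmetric matrix $\mathsf S=[U\,H(D^2U)]$ is not a multiple of the identity.*

*Proof.* Put $A=[U\Delta U]$ and $B=[U\mathcal N(D^2U)]$. From the definition of $H$,
$$H_{11}(D^2U)=\tfrac12\Delta U+\tfrac13\mathcal N(D^2U),\qquad (H_{22}+H_{33})(D^2U)=\tfrac12\Delta U .$$
Therefore $2\mathsf S_{11}-\mathsf S_{22}-\mathsf S_{33}=\frac12A+\frac23B$.

Summing over ordered partitions of $\{1,\dots,k\}$ into nonempty blocks,
$$A=-\sum_{(J,J')}|\omega_{J'}|^2U_JU_{J'},\qquad B=\frac12\sum_{(J,J',J'')}(\omega_{J'}\wedge\omega_{J''})^2U_JU_{J'}U_{J''}.$$
The summands are symmetric in the blocks, since the frequencies sum to zero. The terms with $k\notin J$ thus contribute $\frac12A$ and $\frac23B$. By (13), their combined contribution for a given $J$ vanishes unless the complement of $J$ is $\{k\}$, in which case it is $U_J$. So
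$$2\mathsf S_{11}-\mathsf S_{22}-\mathsf S_{33}=U_{\{1,\dots,k-1\}}.$$

The vectors $\omega_2,\dots,\omega_{k-1}$ are parallel, so $U_I=0$ when $I\subset\{2,\dots,k-1\}$ and $|I|\ge2$. For $1\in I\subset\{1,\dots,k-1\}$ with $|I|\ge2$, the recursion (12) then reduces to
$$|\omega_I|^2U_I=-\sum_{i\in I\setminus\{1\}}U_{I\setminus\{i\}} .$$
Since $U_{\{1\}}=-1$, induction gives $(-1)^{|I|}U_I>0$ for all these sets. In particular $U_{\{1,\dots,k-1\}}\ne0$. ∎

### A.2 Proof of Theorem 1, first point

Condition on $\hat\nu_0$, in the event of Lemma 2, and let $w=f-\hat f$. We write $\lesssim$ for inequalities up to a factor $Cn^{C'\gamma}$, where $C'$ does not depend on $\gamma$. This absorbs powers of $\log n$, and in particular the number of tuples $\mathbf r$ with all $r_i\ge1/n$.

**Step 1: Bias.** The class $\mathcal F$ is convex. By Taylor's formula, Lemmas 1 and 2, and the choice of $K$,
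$$\Big\|g_f-g_{\hat f}-\sum_{k=1}^KG_k[w,\dots,w]\Big\|_\infty\le C\|w\|_{C^\gamma}^{K+1}\le Cn^{-1/2}.$$
Expand $w=\sum_rP_rw$ in each argument. The form $G_k$ is symmetric, so we may put the finest scale first in (6). With (5), this gives
$$\|G_k[P_{r_1}w,\dots,P_{r_k}w]\|_\infty\le C\,(\min_ir_i)\prod_ir_i^{s-\gamma}. \tag{14}$$
The tuples with $\min_ir_i<1/n$ contribute at most $C/n$ in total.

Any other discarded tuple has $V_I>n^{-2\beta}$ for some $I$. Let $l=|I|$ and $r=r_I^{1/l}\ge\underline r_I$. Then
$$n^{-2\beta_l}<V_I\le n^{-l}r^{(d+3)/2-ld}.$$
The right side is non-increasing in $r$, because $d\ge3$. It equals $n^{-2\beta_l}$ at $r_*=n^{-2l/(2l(d+2s)-d+1)}$. Hence $r<r_*$, and
$$\underline r_I\,r_I^s\le r_*^{1+ls}=n^{-\beta_l}\le n^{-\beta}.$$
So (14) is $\lesssim n^{-\beta}$ for this tuple. The conditional mean $\bar g$ of $\hat g$ therefore satisfies $\|\bar g-g_f\|_\infty\lesssim n^{-\beta}$.

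**Step 2: Covariance.** Write $\hat\nu_i-\hat f=w+Z_i$. The $Z_i$ are independent and centered, and $\operatorname{Var}\langle Z_i,\psi\rangle\le Cn^{-1}\|\psi\|_{L^2(\mathbb T)}^2$ for all $\psi$. The difference $\hat g-\bar g$ is the sum, over retained $\mathbf r$ and nonempty $I$, of the centered variables
$$Y=G_k\big[(P_{r_i}Z_i)_{i\in I},\,(P_{r_i}w)_{i\notin I}\big]\in L^2(\Sigma).$$

Let $\tilde Y$ be obtained by replacing each $Z_i$ with $n^{-1/2}W_i$, where the $W_i$ are independent Gaussian white noises on $\mathbb T$. The variable $Y$ is linear in each $Z_i$. Replacing them one at a time, conditionally on the others, gives $\operatorname{Cov}Y\le C\operatorname{Cov}\tilde Y$ as operators.

We have $\|P_rw\|_{C^\gamma}\le C$. The Gaussian maximal inequality gives $\mathbb E\|P_rW_i\|_\infty^2\le Cr^{-d}\log(2/r)$. Choose $j\in I$ with $r_j=\underline r_I$. By (5) and (6), with the $j$-th argument first,
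$$\operatorname{tr}\operatorname{Cov}\tilde Y=\mathbb E\|\tilde Y\|^2_{L^2(\Sigma)}\lesssim \underline r_I^{2}\,n^{-|I|}r_I^{-d}.$$

Given the other noises, $\tilde Y$ is the image of $W_j$ under a finite-rank operator from $L^2(\mathbb T)$ to $L^2(\Sigma)$. By (7), its squared norm is at most
$$Cn^{-|I|}r_j\prod_{i\in I\setminus\{j\}}\|P_{r_i}W_i\|^2_{C^\gamma}.$$
Taking expectations,
$$\|\operatorname{Cov}\tilde Y\|_{\rm op}\lesssim\underline r_I^{d+1}\,n^{-|I|}r_I^{-d}.$$

The squared Hilbert–Schmidt norm of a positive operator is at most its trace times its operator norm. Thus $\|\operatorname{Cov}Y\|_{\rm HS}\lesssim V_I\le n^{-2\beta}$. The covariance of a sum of $m$ terms is at most $m$ times the sum of their covariances. Hence $\mathcal C=\operatorname{Cov}\hat g$ satisfies $\|\mathcal C\|_{\rm HS}\lesssim n^{-2\beta}$.

**Step 3: Errors of the test.** Choose $\gamma$ small enough that
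$$\|\bar g-g_f\|_\infty\le\eta,\qquad \|\mathcal C\|_{\rm HS}\le\eta^2,\qquad\text{with }\eta^2=o(n^{-b-\beta}).$$
Since $\hat g$ and $\hat g'$ are conditionally independent copies,
$$\mathbb E\hat D=\|\bar g\|_2^2,\qquad \operatorname{Var}\hat D=2\langle\mathcal C\bar g,\bar g\rangle+\|\mathcal C\|^2_{\rm HS}\le2\eta^2\|\bar g\|_2^2+\eta^4 .$$

If $\theta(f)=0$, then $g_f=0$ by (2), so $\mathbb E\hat D^2\le4\eta^4$. If $\theta(f)\ge n^{-b}$, then (2) gives $\|\bar g\|_2\ge n^{-b}/C$ for large $n$, so $\hat D/\|\bar g\|_2^2\to1$ in probability. In both cases, Chebyshev's inequality shows that the error probability tends to zero uniformly. ∎

### A.3 Proof of Theorem 1, second point

Choose $k$ with $\beta_k<b$. Use the scales (8) with $\ell=2k$, so that $L^{-1-ks}=n^{-\beta_k}$. The number $\epsilon$ will be chosen small, and then $N\ge k$ large.

**Step 1: The densities.** Take the centers
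$$c=(L/2\pm2,\,z),\qquad z\in\lambda\mathbb Z^{d-1}\cap[L/4,3L/4]^{d-1}.$$
Let $\bar c$ be the mirror image of $c$ in $\Sigma_L$. None of the balls meets $\Sigma_L$. Fix a nonzero smooth radial function $\chi\ge0$ supported in the open unit ball.

For $k\ge2$, let $\Gamma$ be generated by the vectors (11), and set
$$\phi_{c,i}(x)=2\chi(x-c)\cos(\lambda\omega_i\cdot x),\qquad 1\le i\le k.$$
For $k=1$, let $\Gamma=\{0\}$, $\phi_{c,1}=-2\lambda^{-2}\partial_1^2\chi(\cdot-c)$ and $\mathsf S=\mathbf e_1\otimes\mathbf e_1$.

For signs $\xi_{c,i}\in\{-1,1\}$, apply Lemma 4 to $\phi=\sum_{c,i}\xi_{c,i}\phi_{c,i}$. This yields densities $f_\xi\in\mathcal F$. Define the *parities* $p_c=\prod_i\xi_{c,i}$.

**Step 2: The zero modes depend only on the parities.** This is trivial for $k=1$. Let $k\ge2$, and let $\xi$ and $\xi'$ have the same parities. For each $c$ there is a character $\sigma_c:\Gamma\to\{-1,1\}$ with $\sigma_c(\omega_i)=\xi_{c,i}\xi'_{c,i}$ for all $i$. Indeed, these values have product one, so they respect the relations among the generators.

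Transform a profile by multiplying $v^\kappa$ by $\sigma_c(\kappa)$ on each ball $B_c$. This transformation fixes zero modes, respects products, and commutes with derivatives. It commutes with $R$, because $R_\kappa$ is a differential operator for $\kappa\ne0$. It sends the profile $\phi$ of $\xi$ to that of $\xi'$. By (10), it does the same for each $u_j$. Hence the zero modes $u_j^0$ are the same for $\xi$ and $\xi'$.

**Step 3: Equal parities give no flips.** Suppose that $p_c=p_{\bar c}$ for all $c$. Near $\Sigma_L$, the function $u$ equals its zero mode. By Step 2, we may compute it there with signs satisfying $\xi_{c,i}=\xi_{\bar c,i}$ for all $c$ and $i$.

All frequencies are orthogonal to $\mathbf e_1$, so the construction commutes with reflection in $\Sigma_L$. For these signs $u$ is therefore symmetric, and $\partial_1u=0$ on $\Sigma_L$. By (2), $\theta(f_\xi)=0$ exactly.

**Step 4: The field of one ball.** The function $u_j^0$ is a homogeneous polynomial of degree $j$ in $\xi$. Reduce it to a multilinear polynomial using $\xi_{c,i}^2=1$. By Step 2, the result contains only products of parities.

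For $j<k$, it is thus independent of $\xi$. For $j=k$, it is a term independent of $\xi$ plus $\sum_cp_cv_c$, where $v_c$ is the coefficient of $\xi_{c,1}\cdots\xi_{c,k}$ in $u_k^0$. The terms independent of $\xi$ are averages over all signs, so they are symmetric in $\Sigma_L$. Consequently
$$\partial_1u=a^k\sum_cp_c\,\partial_1v_c+\tilde O(a^{k+1})\qquad\text{on }\Sigma_L. \tag{15}$$
By reflection, $\partial_1v_{\bar c}=-\partial_1v_c$ on $\Sigma_L$.

We claim that
$$\Delta v_c=-2\lambda^{-2}\operatorname{div}\operatorname{div}\big(\mathsf S\,\chi(\cdot-c)^k+O(\lambda^{-1})\big)\qquad\text{on }Q_L, \tag{16}$$
where the remainder is supported in $B_c$.

For $k=1$ this is the definition. For $k\ge2$, expand the cosines into exponentials. The coefficient of $\prod_{i\in I}\xi_{c,i}$ in $u_{|I|}$ has the frequencies $\sum_{i\in I}\pm\omega_i$. These are nonzero when $I$ is a nonempty proper subset. For such $I$, the contribution of the choice with all signs positive is
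$$\lambda^{-2}\big(U_I\,\chi(x-c)^{|I|}+O(\lambda^{-1})\big)e^{\mathrm i\lambda\omega_I\cdot x}.$$
Here the remainder is supported in $B_c$, and each of its derivatives is $O(\lambda^{-1})$. This follows by induction on $|I|$. To leading order, $D^2$ multiplies the mode $\kappa$ by $-\lambda^2\kappa\otimes\kappa$, and $R$ multiplies it by $-(\lambda|\kappa|)^{-2}$. Thus (10) reduces to (12).

For the full set, the frequency vanishes only when all signs agree, which gives two conjugate contributions. Insert the last display into the double divergence in (9). Only proper subsets occur, because $H(0)=0$. This proves (16).

Let $\mathcal G$ be the fundamental solution of the Laplacian on $\mathbb R^d$. By scaling, the third derivatives of the Green function of $\mathbb T_L$ differ from those of $\mathcal G$ by $O(L^{-d-1})$ on $[-L,L]^d$. The copies of $B_c$ created by the even extension are at distance at least $L/4-1$ from $Q_L$, where these derivatives are also $O(L^{-d-1})$.

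Since $\chi^k$ is radial, (16) and the mean value property give, for $x\in\Sigma_L$,
$$\lambda^2\partial_1v_c(x)=\Psi(x-c)+O\big(\lambda^{-1}|x-c|^{-d-1}+L^{-d-1}\big),\qquad \Psi=-2\Big(\int\chi^k\Big)\partial_1(\mathsf S:D^2\mathcal G). \tag{17}$$
The function $\Psi$ is homogeneous of degree $-d-1$. In particular $\lambda^2|\partial_1v_c(x)|\le C|x-c|^{-d-1}$.

The function $\mathsf S:D^2\mathcal G$ is a nonzero multiple of $\langle\mathsf S_0x,x\rangle|x|^{-d-2}$, where $\mathsf S_0$ is the traceless part of $\mathsf S$. We have $\mathsf S_0\ne0$, by Lemma 5 when $k\ge2$ and directly when $k=1$.

If $\Psi$ vanished on $\{x_1=-2\}$, it would vanish on $\{x_1<0\}$ by homogeneity. Integrating from $x_1=-\infty$ would then give $\mathsf S_0=0$. So there are a fixed disc $\Omega\subset\{x_1=-2\}$ and a number $\delta_0>0$ such that $|\Psi|\ge2\delta_0$ on $\Omega$.

**Step 5: Opposite parities give many flips.** Suppose that $p_{\bar c}=-p_c$ for all $c$. The sum in (15) is then twice the sum over the centers with $c_1>L/2$.

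Fix such a center and let $x\in c+\Omega\subset\Sigma_L$. By (17), $\lambda^2|\partial_1v_c(x)|\ge2\delta_0-o(1)$. The other centers on this side lie in a $(d-1)$-dimensional lattice of spacing $\lambda$, so they contribute $O(\lambda^{-d-1})$ in the same normalization. The remainder in (15) is negligible, because $a\lambda^2=L^{-s}$. For large $n$, therefore,
$$|\partial_1u|\ge\delta_0\,a^k\lambda^{-2}\qquad\text{on }c+\Omega .$$

These discs are disjoint and cover a fraction at least $\lambda^{1-d}/C$ of $\Sigma_L$. By (2) and Lemma 4,
$$\theta(f_\xi)\ge C^{-1}L^{-1}a^k\lambda^{-d-1}=C^{-1}n^{-\beta_k}\lambda^{-2k-d-1}.$$
For $\epsilon$ small enough, this exceeds $n^{-b}$ for all large $n$.

**Step 6: Indistinguishability.** Apply Lemma 3 to the sets $L^{-1}(B_c\cup B_{\bar c})$, with $m=\ell=2k$. Let $\pi_0$ and $\pi_1$ be uniform on the sign vectors with product $1$ and $-1$ respectively. Under either law, any $2k-1$ coordinates are independent uniform signs. So both laws are centered and have the same moments of degree less than $2k$.

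The two mixtures are thus at total variation distance $o(1)$. By Step 3, the first prior is supported on $\{\theta=0\}$. By Step 5, the second is supported on $\{\theta\ge n^{-b}\}$. Hence $\mathcal R_n(n^{-b})\to1$. ∎

### A.4 Proof of Proposition 1

Clearing denominators shows that $\beta_{k+1}-\beta_k$ is a positive smooth multiple of
$$d+2s-(d-1)\,\frac{s^{-1}+2k+1}{2k(k+1)} .$$
This expression vanishes at $s_k$ and has positive derivative in $s$. It increases strictly with $k$ towards $d+2s$, and it is positive at $k=s=1$. Hence $(s_k)$ decreases strictly to zero, and $\beta=\beta_k$ on $[s_k,s_{k-1}]$. The zero at $s_k$ is simple, which gives the corner.

Finally, $\beta>(1+s)/(d+2s)\ge1/d$, while $\limsup_{s\to0}\beta\le2k/(2kd-d+1)$ for every $k$. Letting $k\to\infty$ gives the limit. ∎

## B Proofs of Section 3

**Proof of Theorem 2.** For the first point, integrate (6) with $k=1$ along the segment from $\hat f$ to $f$. On the event of Lemma 2, this gives $\|T_f-T_{\hat f}\|_\infty\le Cr_0^{1+s-\gamma}\log n$. The inverse maps are uniformly Lipschitz, so $\eta=\|T_f^{-1}-T_{\hat f}^{-1}\|_\infty$ satisfies the same bound.

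We have $\theta(f)=\mu_1(h\circ T_f^{-1}\ne h)$, and likewise for $\hat f$. Therefore
$$|\theta(\hat f)-\theta(f)|\le\mu_1\big(h\circ T_f^{-1}\ne h\circ T_{\hat f}^{-1}\big)\le\mu_0\big(|x_1-\tfrac12|\le\eta\big)\le2M\eta .$$
Since $r_0^{1+s}=n^{-\alpha}$, it suffices to take $\gamma$ small.

For the second point, use (8) with $\ell$ large and $\epsilon$ small, so that $n^{-b}=o(a/L)$. This is possible because $a/L=L^{-1-s-2\epsilon}$ and $b>\alpha$.

Take $\Gamma=\{0\}$ and the $J\asymp L^{d-1}$ centers $c=(L/2,z)$ with $z\in3\mathbb Z^{d-1}\cap[L/4,3L/4]^{d-1}$. Let $\zeta(x)=x_1\chi(x)$, and apply Lemma 4 to
$$\phi=\sum_c\xi_c\,\Delta\zeta(\cdot-c),\qquad \xi_c\in[-1,1].$$
Then $u_1=\sum_c\xi_c\zeta(\cdot-c)$ up to a constant. So $\partial_1u=a\sum_c\xi_c\chi(\cdot-c)+\tilde O(a^2)$ on $\Sigma_L$. Both $f_\xi$ and $1+\partial_1^2u_{f_\xi}$ tend to one uniformly. The identity in (2) then gives, uniformly in $\xi$,
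$$\theta(f_\xi)=\frac aL\Big(\frac{A_L}J\sum_c|\xi_c|+o(1)\Big),\qquad A_L=JL^{1-d}\int_{\{x_1=0\}}\chi\ \asymp\ 1 .$$

We choose the priors as in Lepski et al. (1999). Since $|t|$ is not a polynomial on $[-1,1]$, some signed measure annihilates all polynomials of degree less than $\ell$, but not $|t|$. Normalize and symmetrize its positive and negative parts. This gives centered laws $\pi_0,\pi_1$ with the same moments of degree less than $\ell$ and different first absolute moments.

By the law of large numbers, under the two product priors $\theta(f_\xi)$ concentrates within $o(a/L)$ of two values that are at least $a/(CL)$ apart. An estimator with accuracy $n^{-b}$ therefore yields a test between the two mixtures. By Lemma 3, the two error probabilities of that test sum to at least $1-o(1)$. This proves the second point.

The statement about $F^+$ and $F^-$ follows from $\theta=\mu_0(F^+)+\mu_0(F^-)$, from (4), and from $\alpha<1/2$. ∎

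**Proof of Corollary 1.** By Proposition 1, we can choose $s$ so small that $\alpha<\beta<b$. The densities used in both lower bounds come from Lemma 4. They are smooth and positive, and $D^2u=\tilde O(a)$. Hence $\|f_\xi-1\|_\infty$ and $\|DT_{f_\xi}-I\|_\infty$ tend to zero uniformly in $\xi$. For large $n$ these densities belong to the stated class, and the same proofs apply. ∎
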